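# A short convergence proof for Krylov approximations of the Fréchet derivative of a function of a Hermitian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kandolf, Koskela, Relton and Schweitzer proved a priori error bounds for a polynomial Krylov approximation of the Fréchet derivative $L_f(A,E)$, where $A$ is Hermitian and $E$ has rank one. The bounds hold in exact arithmetic. They cover the exponential for negative semidefinite $A$, and Stieltjes functions and the logarithm for positive definite $A$. We derive all three from one elementary inequality: if $\|A\|\le 1$, then the error of the $m$th approximation for the Chebyshev polynomial of degree $m+\ell$ is at most $4\ell^2\|E\|$. We recover the original constants for Stieltjes functions and the logarithm, and improve them for the exponential.

**Keywords:** matrix function, Fréchet derivative, Lanczos method, Chebyshev series, Stieltjes function

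## 1 Introduction

Derivatives of matrix functions are needed in condition estimation [1, Chap. 3], in the sensitivity analysis of networks, and in gradient-based optimization [2, 3]. The Fréchet derivative $L_f(A,E)$ is the part of $f(A+E)-f(A)$ that is linear in $E$. For $f$ analytic near the spectrum of $A$, it can be read off from the identity [4]

$$
f\left(\begin{bmatrix}A&E\\0&A\end{bmatrix}\right)=\begin{bmatrix}f(A)&L_f(A,E)\\0&f(A)\end{bmatrix}. \tag{1}
$$

For large $A$ and $E$ of rank one, Kandolf, Koskela, Relton and Schweitzer [5] and, independently, Kressner [6] proposed compressing the block matrix in (1) onto two Krylov subspaces. The main convergence result of [5] bounds the error of this method for Hermitian $A$ in three cases. For the exponential of a negative semidefinite matrix, its proof reworks the contour integral estimates of Hochbruck and Lubich [7]. For Stieltjes functions and the logarithm of a positive definite matrix, it applies the convergence theorem for conjugate gradients to a family of shifted systems and converts between energy norms and the Euclidean norm.

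A second approach bounds the error by that of the best polynomial approximation of $f'$; see [6] and the related results in [8, 2]. As noted in [5], this offers another route for the exponential. It cannot give the Stieltjes bound, because it loses a factor of order $m$ after $m$ steps (Remark 3).

Our aim is one short proof for all three cases. We estimate the error for a single Chebyshev polynomial by means of the three-term recurrence, and then sum over the Chebyshev series of $f$. No contour estimates, conjugate gradient theory, energy norms or best approximations are needed, and no estimate from [5] or [6] is used.

The tools are classical. Druskin and Knizhnerman [9] bounded the Lanczos error for $f(A)\mathbf b$ by the tail of a Chebyshev series. Perturbed Chebyshev recurrences are the basis of the finite precision analyses in [10, 11], and the differentiated recurrence appears in [12]. What we add, and have not found in the literature, is the bound of Lemma 1 and its use to obtain the results of [5].

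Section 2 recalls the approximation. Section 3 proves the bound for Chebyshev polynomials and applies it to the exponential and to Stieltjes functions. The logarithm follows in Section 4, and Section 5 concludes. We work in exact arithmetic and with polynomial Krylov subspaces. The supplementary estimate in [5] for extended Krylov subspaces concerns a different method and is not treated here.

## 2 Krylov approximation of the Fréchet derivative

Throughout, $A\in\mathbb C^{n\times n}$ is Hermitian, $m\ge1$, and $E=\eta\mathbf y\mathbf z^H$ with $\eta\in\mathbb C$ and nonzero $\mathbf y,\mathbf z\in\mathbb C^n$. We use the spectral norm, so $\|E\|=|\eta|\,\|\mathbf y\|\,\|\mathbf z\|$.

Let the columns of $V_m$ and $W_m$ be orthonormal bases of

$$
\mathcal K_m(A,\mathbf y)=\operatorname{span}\{\mathbf y,A\mathbf y,\dots,A^{m-1}\mathbf y\}\quad\text{and}\quad\mathcal K_m(A,\mathbf z),
$$

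respectively. Put $G_m=V_m^HAV_m$ and $H_m=W_m^HAW_m$. These matrices are Hermitian, and any interval containing $\operatorname{spec}(A)$ also contains their eigenvalues. For $f$ analytic in a neighborhood of such an interval, the approximation of [5, Section 2.2] is

$$
L_m(f)=V_mX_mW_m^H,\qquad X_m=\text{the }(1,2)\text{ block of }f\left(\begin{bmatrix}G_m&V_m^HEW_m\\0&H_m\end{bmatrix}\right). \tag{2}
$$

It is called $L_m^{\mathrm{Arn}}$ there, and it reduces to the Lanczos approximation $L_m^{\mathrm{Lan}}$ when $\mathbf y=\mathbf z$. We write

$$
R_m(f)=L_f(A,E)-L_m(f)
$$

for the error. By (1) and (2), $R_m$ is linear in $f$ and vanishes on constants.

The orthogonal projectors $P=V_mV_m^H$ and $Q=W_mW_m^H$ satisfy

$$
PA^jE=A^jE\quad\text{and}\quad QA^jE^H=A^jE^H\qquad(0\le j<m). \tag{3}
$$

This is the only property of Krylov subspaces that we need.

## 3 Convergence analysis by Chebyshev expansion

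Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. Both satisfy $p_{k+1}(s)=2s\,p_k(s)-p_{k-1}(s)$, with $T_0=U_0=1$, $T_1(s)=s$ and $U_1(s)=2s$. On $[-1,1]$ we have $|T_k|\le1$ and $|U_k|\le k+1$, and $T_k'(1)=k^2$.

We start with the error for $f=T_k$. The proof combines the usual polynomial exactness argument [13] with the solution of a perturbed recurrence, as in [10, 11]. As in [5], we compress one side at a time.

**Lemma 1.** *Let $A$ be Hermitian with $\|A\|\le1$. Then $R_m(T_k)=0$ for $k\le m$, and*

$$
\|R_m(T_{m+\ell})\|\le4\ell^2\|E\|\qquad(\ell\ge1).
$$

*Proof.* Let $D_k(X,Y)$ be the $(1,2)$ block of $T_k\left(\left[\begin{smallmatrix}X&E\\0&Y\end{smallmatrix}\right]\right)$. It is a real linear combination of the products $X^iEY^j$. Put $A_1=PAP=V_mG_mV_m^H$ and $A_2=QAQ=W_mH_mW_m^H$. Since $E=PEQ$, we have $L_m(T_k)=D_k(A_1,A_2)$, and hence

$$
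R_m(T_k)=\big[D_k(A,A)-D_k(A_1,A)\big]+\big[D_k(A_1,A)-D_k(A_1,A_2)\big]. \tag{4}
$$

Fix a Hermitian $Y$ with $\|Y\|\le1$, and set

$$
Z_k=D_k(A,Y)-D_k(A_1,Y),\qquad F_j=\big(T_j(A)-T_j(A_1)\big)E.
$$

The $(1,2)$ block of the Chebyshev recurrence reads $D_{k+1}=2D_kY-D_{k-1}+2T_k(X)E$, with $D_0=0$ and $D_1=E$. Therefore $Z_{k+1}=2Z_kY-Z_{k-1}+2F_k$ with $Z_0=Z_1=0$, and by induction

$$
Z_k=2\sum_{j=1}^{k-1}F_j\,U_{k-1-j}(Y). \tag{5}
$$

By (3) and induction, $A_1^jE=PA^jE$ for $0\le j\le m$. Thus $F_j=(I-P)T_j(A)E$ for $j\le m$. As $A$ and $A_1$ are Hermitian of norm at most one, we obtain

$$
F_j=0\quad(j<m),\qquad\|F_m\|\le\|E\|,\qquad\|F_j\|\le2\|E\|\quad(j>m).
$$

Inserting this into (5) gives $Z_k=0$ for $k\le m$, and

$$
\|Z_{m+\ell}\|\le2\big(\ell+2(\ell-1)+\dots+2\cdot1\big)\|E\|=2\ell^2\|E\|.
$$

The first bracket in (4) is $Z_k$ with $Y=A$. The conjugate transpose of the second is $Z_k$ with $E^H$, $Q$, $A_2$ in place of $E$, $P$, $A_1$, and with $Y=A_1$. Adding the two bounds proves the lemma. ∎

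To pass to general $f$, recall that the Chebyshev coefficients of a function analytic near $[-1,1]$ decay geometrically [14, Theorem 8.1]. Its Chebyshev series therefore converges uniformly in a complex neighborhood of $[-1,1]$. It may thus be differentiated termwise, and evaluated termwise at any matrix with spectrum in $[-1,1]$.

**Theorem 2.** *Let $A$ be Hermitian with spectrum in $[c-|\delta|,c+|\delta|]$, where $c,\delta\in\mathbb R$ and $\delta\ne0$. Let $f$ be analytic near this interval, with $f(c+\delta s)=\sum_{k\ge0}\alpha_kT_k(s)$ for $s\in[-1,1]$. Then*

$$
\|R_m(f)\|\le\frac{4\|E\|}{|\delta|}\sum_{\ell\ge1}\ell^2|\alpha_{m+\ell}|. \tag{6}
$$

*Proof.* Replace $A$ by $(A-cI)/\delta$, $E$ by $E/\delta$, and $f$ by $s\mapsto f(c+\delta s)$. This changes neither the Krylov subspaces nor the matrix functions in (1) and (2). Now apply Lemma 1 to each term of the series. ∎

**Remark 1.** The proofs use only (3) and the inequality $\|BFC\|\le\|B\|_2\|F\|\|C\|_2$, together with $\|F^H\|=\|F\|$. Hence (6) and the bounds below hold in every unitarily invariant norm. They also hold for $E$ of any rank, whenever $V_m$ and $W_m$ have orthonormal columns and satisfy (3). This includes block Lanczos bases. ⋄

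We first apply (6) to the exponential. The two ranges of $m$ are those of [7].

**Theorem 3.** *Let $A$ be Hermitian with spectrum in $[-4\rho,0]$, where $\rho>0$. Then*

$$
\begin{aligned}
\|R_m(\exp)\|&\le\frac{16\rho}{m^2}\,e^{-m^2/(5\rho)}\,\|E\|, && 1\le m\le2\rho,\\
\|R_m(\exp)\|&\le\frac{9}{\rho}\,e^{-3\rho/2}\Big(\frac{e\rho}{m}\Big)^m\|E\|, && m\ge2\rho.
\end{aligned} \tag{7}
$$

*Proof.* Take $c=-2\rho$ and $\delta=2\rho$. For $s=(w+w^{-1})/2$ we have $T_k(s)=(w^k+w^{-k})/2$. The $\alpha_k$ are therefore given by the Laurent series

$$
e^{-2\rho}e^{\rho w}e^{\rho/w}=\alpha_0+\tfrac12\sum_{k\ge1}\alpha_k(w^k+w^{-k}),\qquad w\ne0,
$$

and they are nonnegative. Setting $w=e^\theta$ with $\theta>0$ gives $\sum_{k\ge1}\alpha_ke^{k\theta}\le2e^{2\rho(\cosh\theta-1)}$. Since $\ell^2\le\theta^{-2}e^{\ell\theta}$, the bound (6) yields

$$
\|R_m(\exp)\|\le\frac{4}{\rho\theta^2}\exp\big(2\rho(\cosh\theta-1)-m\theta\big)\|E\|.
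$$

For $m\le2\rho$, take $\theta=m/(2\rho)\le1$. Then $\cosh\theta-1\le(\cosh1-1)\theta^2\le\frac35\theta^2$, so the exponent is at most $-m^2/(5\rho)$.

For $m\ge2\rho$, take $e^\theta=m/\rho\ge2$. Then $4/\theta^2\le4/(\log2)^2<9$ and $2\rho(\cosh\theta-1)=m+\rho^2/m-2\rho\le m-3\rho/2$. ∎

**Remark 2.** For $\eta=1$, the bounds of [5, Theorem 1] are

$$
\frac{160\rho^2}{m^2}e^{-m^2/(5\rho)}\|E\|\quad\big(\sqrt{4\rho}\le m\le2\rho\big),\qquad\frac{40}{\rho}e^{-\rho}\Big(\frac{e\rho}{m}\Big)^m\|E\|\quad(m\ge2\rho).
$$

Both follow from (7), since $\rho\ge1$ in the first range. In [5], $\rho$ is multiplied by a time step, written $t$ or $\tau$ and not specified in the statement. That form results from applying Theorem 3 to $\tau A$, that is, to $L_{\exp}(\tau A,E)$. The derivative of $x\mapsto e^{\tau x}$ at $A$ is $\tau L_{\exp}(\tau A,E)$, so for it both the error and the bounds acquire a factor $\tau$. ⋄

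We now turn to Stieltjes functions,

$$
f(x)=\int_0^\infty\frac{\mathrm d\mu(t)}{x+t},\qquad\mu\ge0,\qquad\int_0^\infty\frac{\mathrm d\mu(t)}{1+t}<\infty. \tag{8}
$$

For positive definite $A$ we write

$$
\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

The next result is [5, Theorem 4]. As in [5] and [15], we treat the resolvent and then integrate. The Chebyshev coefficients of the resolvent are geometric, so the shift by $m$ in (6) comes out as a factor, and the remaining sum is the derivative at $\lambda_{\min}$.

**Theorem 4.** *Let $A$ be Hermitian positive definite and let $f$ be a Stieltjes function (8). Then*

$$
\|R_m(f)\|\le4\,|f'(\lambda_{\min})|\,q^m\,\|E\|. \tag{9}
$$

*Proof.* If $\kappa=1$, then $A$ is a multiple of $I$ and the error is zero. Otherwise put $c=(\lambda_{\max}+\lambda_{\min})/2$ and $h=(\lambda_{\max}-\lambda_{\min})/2$. For $t\ge0$, let $g_t(x)=1/(x+t)$ and define $r\in(0,1)$ by $(r+r^{-1})/2=(c+t)/h$. Then $r\le q$, because $(q+q^{-1})/2=c/h$. Summing a geometric series gives the Poisson kernel expansion

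$$
g_t(c-hs)=\frac{2r/h}{1-2rs+r^2}=\gamma\Big(\frac12+\sum_{k\ge1}r^kT_k(s)\Big),\qquad\gamma=\frac{4r}{h(1-r^2)}. \tag{10}
$$

Differentiating at $s=1$ shows that $\gamma\sum_{k\ge1}k^2r^k=h/(\lambda_{\min}+t)^2$. Hence (6) with $\delta=-h$ gives

$$
\|R_m(g_t)\|\le\frac{4\|E\|}{h}\,r^m\,\gamma\sum_{\ell\ge1}\ell^2r^\ell\le\frac{4q^m\|E\|}{(\lambda_{\min}+t)^2}. \tag{11}
$$

Evaluating (8) at the block matrices in (1) and (2) gives $R_m(f)=\int_0^\infty R_m(g_t)\,\mathrm d\mu(t)$. Since $|f'(\lambda_{\min})|=\int_0^\infty(\lambda_{\min}+t)^{-2}\,\mathrm d\mu(t)$, integrating (11) proves (9). ∎

**Remark 3.** For Hermitian $A$, Kressner's bound [6, Corollary 5.2] is

$$
\|R_m(f)\|_F\le2\|E\|\min_{\deg p<m}\ \max_{[\lambda_{\min},\lambda_{\max}]}|f'-p|.
$$

It does not imply (9), even for $f(x)=1/x$. Indeed, let $\kappa>1$, and let $\tilde p$ be an antiderivative of a polynomial $p$ of degree less than $m$. By (10) with $t=0$, the $(m+1)$st cosine coefficient of $\varphi\mapsto(f-\tilde p)(c-h\cos\varphi)$ is $\gamma q^{m+1}$. One integration by parts gives

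$$
2\max|f'-p|\ge(m+1)\gamma q^{m+1}/h.
$$

The bound is thus at least a positive constant times $mq^m$. It is the weight $\ell^2$ in (6), which does not grow with $m$, that avoids this loss. ⋄

## 4 The case of the logarithm

The logarithm needs no new estimate. For a matrix $M$ with positive eigenvalues,

$$
\log M=\int_0^\infty\Big(\frac1{1+t}I-(M+tI)^{-1}\Big)\,\mathrm dt. \tag{12}
$$

In (2), this gives $X_m=\int_0^\infty(G_m+tI)^{-1}V_m^HEW_m(H_m+tI)^{-1}\,\mathrm dt$. The substitution $t=(1-u)/u$ turns this into the integral over $[0,1]$ that defines the approximation in [5, Section 4]. We can therefore recover the theorem of that section.

**Theorem 5.** *Let $A$ be Hermitian positive definite. Then*

$$
\|R_m(\log)\|\le\frac4{\lambda_{\min}}\,q^m\,\|E\|.
$$

*Proof.* The case $\kappa=1$ is again trivial. Since $R_m$ vanishes on constants, (12) gives $R_m(\log)=-\int_0^\infty R_m(g_t)\,\mathrm dt$. Now integrate (11), using $\int_0^\infty(\lambda_{\min}+t)^{-2}\,\mathrm dt=1/\lambda_{\min}$. ∎

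## 5 Conclusions

For Hermitian $A$, the three polynomial Krylov bounds of [5] follow from the inequality $\|R_m(T_{m+\ell})\|\le4\ell^2\|E\|$, valid when $\|A\|\le1$. Its proof uses only polynomial exactness and the three-term recurrence. The function $f$ then enters through its Chebyshev coefficients alone. The same inequality gives the bound (6) for every function analytic near the spectral interval, and it carries over to block methods and to all unitarily invariant norms.
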